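# The Sharp Complexity Penalty for Policy-Gradient Inverse Reinforcement Learning via the Banach–Mazur Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural risk minimization (SRM) for inverse reinforcement learning (IRL), proposed by Qu, He, Duan and Chen, penalizes a reward class by its stepwise Rademacher complexities, weighted by the norms of the policy scores. Its guarantee rests on the claim that this penalty dominates the Rademacher complexity of any Lipschitz loss of the policy gradient. We determine the factor by which the penalty must be multiplied for the claim to hold. For every norm, the optimal large-sample factor is exactly the Banach–Mazur distance $d_X$ from that norm to a Euclidean one. For arbitrary samples it lies between $d_X$ and $K_Gd_X$, where $K_G<1.783$ is Grothendieck's constant. The claim therefore fails for every non-Euclidean norm, and holds up to $K_G$ for Euclidean norms. We also show that every algorithm selecting from the class can be forced to incur an excess risk of $0.29\,d_X$ times the penalty.

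## I. Introduction

Inverse reinforcement learning infers a reward from an expert's demonstrations. Gradient-based methods look for a reward under which the expert's policy gradient is small [2], and they need a reward model to search in. Qu, He, Duan and Chen [1] choose this model by SRM. Their penalty comes from a contraction inequality [1, Lemma 1] that splits the complexity of a trajectory loss into one term per time step. Lower bounds are known for parameter estimation in a different, regularized formulation of IRL [3], but they do not address this penalty.

The inequality is unusual because each scalar reward is multiplied by a vector that changes from one trajectory to the next. Its proof in [1] applies scalar contraction [4] to a vector argument, which is not justified. The norm is left unspecified, although the experiments use the Euclidean one. The choice matters, since non-Euclidean norms can make the penalty much smaller.

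Known vector contraction inequalities do not determine the correct constant. For Euclidean norms, Maurer's inequality [5] and Gaussian comparison [6] lead to Gaussian complexities, which can exceed Rademacher complexities by a logarithmic factor. The Bednorz–Latała theorem [7], used as in [8], removes such logarithms at the price of an unspecified constant. Foster and Rakhlin [9] treat $\ell_p$-Lipschitz losses, with logarithmic factors and worst-case samples. For a general norm one can pass to the nearest Euclidean norm and pay the distortion. We prove that this apparently wasteful step is optimal for every norm.

Our contributions are the following.

- We identify the optimal large-sample constant in [1, Lemma 1] as the Banach–Mazur distance. The main work is a matching example in an arbitrary normed space.
- We prove a finite-sample inequality within a factor $K_G$ of this value, derive an SRM guarantee, and show that no algorithm improves its complexity term by more than an absolute factor.
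- We give a short-horizon example with a linear reward class, in which the loss is the norm of the gradient.

Section II sets up the problem. Section III states the results, Section IV evaluates them for common norms, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem of Interest

### A. Policy Gradient Risk and Its Penalty

Fix a discount $\gamma\in[0,1)$ and a normed space $X=(\mathbb R^d,\|\cdot\|)$. An *instance* consists of:

- a Markov decision process with horizon $T$ and initial distribution $\mathcal D$;
- a known expert policy $\pi(a;s,\theta)$ with $\theta\in\mathbb R^d$;
- a class $\mathcal F$ of rewards with $|r|\le B$;
- an $L$-Lipschitz loss $l:X\to\mathbb R$ with $l(0)=0$.

An instance is *finite* if its state and action spaces are finite. With scores $u_t=\nabla_\theta\ln\pi(a_t;s_t,\theta)$, the gradient estimate on a trajectory $\tau$ is

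$$\nabla\hat J_\tau(r)=\sum_{k=1}^T r(s_k,a_k)\,\bar u_k,\qquad \bar u_k=\sum_{t=1}^k\gamma^{k-t}u_t .$$

Put $l_r(\tau)=l(\nabla\hat J_\tau(r))$ and $\mathcal L=\{l_r:r\in\mathcal F\}$. The risk is $\epsilon_{\mathcal D}(r)=\mathbb E\,l_r$. The empirical risk $\hat\epsilon_{\mathcal T}(r)$ is the average of $l_r$ over a demonstration $\mathcal T$ of $M$ independent trajectories.

For a class $A$ and a sample $z_1,\dots,z_M$, write $\hat{\mathfrak R}(A)=\mathbb E_\sigma\sup_{f\in A}\frac1M\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs. With $\mathcal T_k=\{(s_k^i,a_k^i)\}_{i\le M}$, the penalty of [1] is

$$R_{\mathcal T}(\mathcal F)=L\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-t}\max_i\|u_t^i\|\;\hat{\mathfrak R}_{\mathcal T_k}(\mathcal F).$$

The confidence terms in [1] are multiples of $\bar B/\sqrt M$, where

$$\bar B=LB\sum_{t=1}^T\sum_{k=t}^T\gamma^{k-t}\sup\|u_t\|$$

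bounds $|l_r|$. Lemma 1 of [1] asserts that $\hat{\mathfrak R}_{\mathcal T}(\mathcal L)\le R_{\mathcal T}(\mathcal F)$.

**Problem 1.** Find the least $\kappa(X)$ such that $\hat{\mathfrak R}_{\mathcal T}(\mathcal L)\le\kappa(X)R_{\mathcal T}(\mathcal F)$ for all instances and demonstrations. Also find the least $\kappa_\infty(X)$ such that, on every finite instance,

$$\lim_{M\to\infty}\sqrt M\,\hat{\mathfrak R}_{\mathcal T}(\mathcal L)\le\kappa_\infty(X)\lim_{M\to\infty}\sqrt M\,R_{\mathcal T}(\mathcal F)\quad\text{almost surely.}$$

The limits exist by (G3) below, and $\kappa_\infty(X)\le\kappa(X)$.

### B. Distance to Euclidean Space

**Definition 1.** The Banach–Mazur distance $d_X$ is the least number for which some inner-product norm $|\cdot|$ satisfies $\|u\|\le|u|\le d_X\|u\|$ for all $u$.

Thus $d_X=1$ exactly when $X$ is Euclidean. John's theorem gives $d_X\le\sqrt d$. We use two classical results.

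**Fact 1** (Grothendieck's theorem with Pietsch domination [11, Ch. 1–2]). For $v_1,\dots,v_T$ in the unit ball of a real Hilbert space, there is a random vector $\xi\in\{\pm1\}^T$ such that

$$\Big|\sum_kx_kv_k\Big|\le K_G\,\mathbb E\Big|\sum_k\xi_kx_k\Big|\qquad\text{for all }x\in\mathbb R^T.$$

**Fact 2** (Lindenstrauss–Pełczyński [12]; see [13, Ch. 2]). If $0<c<d_X$, there are an orthogonal matrix $(w_j(\alpha))_{j,\alpha\le p}$ and vectors $z_1,\dots,z_p\in X$ with

$$\sum_j\Big\|\sum_\alpha w_j(\alpha)z_\alpha\Big\|^2>c^2\sum_\alpha\|z_\alpha\|^2 .$$

### C. Gaussian Complexity

On a finite probability space $(\Omega,P)$, let $G(f)=\sum_\omega\sqrt{P(\omega)}\,g_\omega f(\omega)$, with independent standard normal $g_\omega$. For a bounded class $A$, put $\mathfrak G(A)=\mathbb E\sup_{f\in A}G(f)$. This quantity is additive under Minkowski sums, invariant under $A\mapsto-A$, and zero on singletons. The following facts are standard [14].

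- **(G1)** (Sudakov–Fernique.) If one centered Gaussian process has $L_2$ increments no larger than another's, its expected supremum is no larger.
- **(G2)** If $\|f\|_{L_2(P)}\le\rho$ on $A$, then $\mathfrak G(A)\le\rho\sqrt{\dim\operatorname{span}A}$ and $\mathfrak G(A)\le\rho\sqrt{2\ln|A|}$. Also $\operatorname{Var}\sup_AG\le\rho^2$.
- **(G3)** If the empirical distribution of the sample tends to $P$, then $\sqrt M\,\hat{\mathfrak R}(A)\to\mathfrak G(A)$. This is the central limit theorem for the sum of the signs at each point of $\Omega$.

## III. The Sharp Penalty for SRM-IRL

### A. The Optimal Contraction Constant

We begin with an inequality valid for every demonstration.

**Lemma 1.** Every instance and demonstration satisfy

$$\hat{\mathfrak R}_{\mathcal T}(\mathcal L)\le\min\{K_Gd_X,\sqrt{2T}\}\;R_{\mathcal T}(\mathcal F).$$

*Proof.* Given in Appendix A.

The next lemma supplies the extremal examples.

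**Lemma 2.** Let $0<c<d_X$ and $A>0$. There is a finite instance with deterministic dynamics, two actions, a finite class $\mathcal F$, a $1$-Lipschitz loss that is positive away from $0$, and an initial distribution $P$, with the following properties.

(i) Each $l_r$ depends only on the initial state, and $\epsilon_P(r)$ is the same for all $r\in\mathcal F$.

(ii) There is a number $\rho$ such that $\sqrt M R_{\mathcal T}(\mathcal F)\to\rho$ whenever the empirical distribution of the initial states tends to $P$, and

$$\mathfrak G(\mathcal L)>c\rho+A\bar B .$$

*Proof.* Given in Appendix B.

The construction uses the map $\sum_jt_jy_j\mapsto\sum_jt_j\|y_j\|$. This map is nearly $1$-Lipschitz, in any norm, when the $t_j$ are confined to grids of widely separated scales. We choose the scores so that the components of the gradient along suitable vectors $y_j$ have such scales. We then round the gradient onto the grids, using a few extra time steps of negligible complexity.

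**Theorem 1.** For every finite-dimensional normed space $X$ and every $\gamma\in[0,1)$,

$$\kappa_\infty(X)=d_X\qquad\text{and}\qquad d_X\le\kappa(X)\le K_G\,d_X .$$

*Proof.* Given in Appendix C.

### B. SRM Learning Bounds

The same factor governs the learning guarantee.

**Theorem 2.** Let $\delta\in(0,1)$.

(i) *Upper bound.* Suppose $l\ge0$, and let $\mathcal F_1,\dots,\mathcal F_C$ be reward classes bounded by $B$. Let $\hat r$ minimize $\hat\epsilon_{\mathcal T}(r)+2K_Gd_XR_{\mathcal T}(\mathcal F_j)$ over $j$ and $r\in\mathcal F_j$. With probability at least $1-\delta$,

$$\epsilon_{\mathcal D}(\hat r)\le\min_j\Big(\inf_{r\in\mathcal F_j}\epsilon_{\mathcal D}(r)+4K_Gd_XR_{\mathcal T}(\mathcal F_j)\Big)+6\bar B\sqrt{\frac{\ln(4C/\delta)}{2M}} .$$

Conversely, for any $0<c<d_X$ and $A>0$, there is a finite instance with a single class $\mathcal F$ such that the following hold for all large $M$.

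(ii) *Generalization gap.* With probability at least $1-\delta$,

$$\max_{r\in\mathcal F}\big(\epsilon_{\mathcal D}(r)-\hat\epsilon_{\mathcal T}(r)\big)>cR_{\mathcal T}(\mathcal F)+\frac{A\bar B}{\sqrt M}.$$

(iii) *Every algorithm.* Consider any possibly randomized algorithm that knows everything except the initial distribution and returns $\hat r\in\mathcal F$. There is an initial distribution $\mathcal D$ under which, with probability at least $1-\delta$,

$$\epsilon_{\mathcal D}(\hat r)-\min_{r\in\mathcal F}\epsilon_{\mathcal D}(r)>\Big(1-\frac1{\sqrt2}\Big)\Big(cR_{\mathcal T}(\mathcal F)+\frac{A\bar B}{\sqrt M}\Big).$$

*Proof.* Given in Appendix D.

**Remark 1.** Since $A$ is arbitrary, a larger constant in the confidence term cannot absorb the factor $d_X$. As in [1, Theorem 2], the true reward need not belong to $\mathcal F$, and in our examples it does not.

### C. Linear Weighted Sum Case

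Lemma 2 uses a nonconvex loss and a very long horizon. The worst-case order $\sqrt d$ needs neither.

**Theorem 3.** Let $d\ge20$, and let $h$ be the least positive integer with $\gamma^h\le1/13$. There are a norm on $\mathbb R^d$ and a finite instance with

$$l=\|\cdot\|,\qquad T\le hd+1,\qquad\mathcal F=\Big\{\sum_{k=1}^d\alpha_k\phi_k:|\alpha_k|\le1\Big\},$$

such that, almost surely,

$$\lim_{M\to\infty}\frac{\hat{\mathfrak R}_{\mathcal T}(\mathcal L)}{R_{\mathcal T}(\mathcal F)}\ge\frac{\sqrt{2\lfloor d/20\rfloor}}{13}.$$

*Proof.* Given in Appendix E.

In particular, for fixed $\gamma$ the factor $\sqrt{2T}$ in Lemma 1 also has the optimal order.

## IV. Examples

Standard values of $d_X$ give the following constants.

| Norm on the policy gradient | $\kappa_\infty(X)$ |
|---|---|
| Any inner-product norm, such as the inverse Fisher norm | $1$ |
| $\ell_p$ on $\mathbb R^d$ | $d^{\lvert1/p-1/2\rvert}$ |
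| Spectral or nuclear norm on $n\times n$ feedback gains | $\sqrt n$ |

The generalization bound [1, Theorem 2(i)] has coefficient $2$, so it fails when $d_X>2$. The learning bound [1, Theorem 2(ii)] has coefficient $4$, so no algorithm selecting from the class achieves it when $d_X>8+4\sqrt2$. For $\ell_1$ and $\ell_\infty$, these conditions are $d\ge5$ and $d\ge187$, respectively.

## V. Conclusion

The large-sample constant in the contraction inequality behind SRM-IRL equals the Banach–Mazur distance to Euclidean space. Up to an absolute factor, every selection algorithm must pay this constant. For the Euclidean norm, the inequality of [1] is asymptotically correct and unimprovable, and it holds for all samples after multiplication by $K_G$. We have not determined whether this last factor can be removed.

## Appendix A. Proof of Lemma 1

Let $\kappa_0=\min\{K_Gd_X,\sqrt{2T}\}$ and $x_k^i(r)=\|\bar u_k^i\|\,r(s_k^i,a_k^i)$. For each $i$ there is a random $\xi^i\in\{\pm1\}^T$ such that $\Lambda_i(r)=\kappa_0L\sum_k\xi_k^ix_k^i(r)$ satisfies

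$$|l_r(\tau^i)-l_{r'}(\tau^i)|\le\mathbb E|\Lambda_i(r)-\Lambda_i(r')|\qquad\text{for all }r,r'.\tag{1}$$

If $\kappa_0=K_Gd_X$, apply Fact 1 to the vectors $\bar u_k^i/(d_X\|\bar u_k^i\|)$ in the norm $|\cdot|$ of Definition 1, with $0/0=0$. If $\kappa_0=\sqrt{2T}$, take independent signs and use Khintchine's inequality in the form $\|x\|_1\le\sqrt T\|x\|_2\le\sqrt{2T}\,\mathbb E|\sum_k\xi_kx_k|$.

Multiplying by an independent sign makes $\xi^i$ symmetric. Take the $\xi^i$ independent of each other and of $\sigma$.

We now follow Maurer's replacement argument [5]. For any bounded $a:\mathcal F\to\mathbb R$,

$$\begin{aligned}
\mathbb E\sup_r[a(r)+\sigma_il_r(\tau^i)]
&=\tfrac12\sup_{r,r'}[a(r)+a(r')+l_r(\tau^i)-l_{r'}(\tau^i)]\\
&\le\tfrac12\,\mathbb E\sup_{r,r'}\big[a(r)+a(r')+|\Lambda_i(r)-\Lambda_i(r')|\big]\\
&=\mathbb E\sup_r[a(r)+\Lambda_i(r)].
\end{aligned}$$

The inequality uses (1). In the last step, exchanging $r$ and $r'$ removes the absolute value, and we use the symmetry of $\xi^i$. Applying this for each $i$ in turn, conditionally on the other variables, gives

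$$M\hat{\mathfrak R}_{\mathcal T}(\mathcal L)\le\mathbb E\sup_r\sum_i\Lambda_i(r)\le\kappa_0L\sum_k\mathbb E\sup_r\sum_i\xi_k^ix_k^i(r).$$

For fixed $k$, the signs $\xi_k^1,\dots,\xi_k^M$ are independent and uniform. By scalar contraction, the $k$th expectation is at most $M\max_i\|\bar u_k^i\|\,\hat{\mathfrak R}_{\mathcal T_k}(\mathcal F)$. Finally, $\|\bar u_k^i\|\le\sum_{t\le k}\gamma^{k-t}\|u_t^i\|$. ∎

## Appendix B. Proof of Lemma 2

### 1) Orthonormal systems of separated dimensions

The first step copies an arbitrary orthonormal system into subspaces whose dimensions have prescribed ratios. The device of attaching a long reference word was suggested by quantum reference frames [16].

**Lemma 3.** Let $w_1,\dots,w_m$ be orthonormal in $\mathbb R^p$, and let $n_1,\dots,n_m\ge2$ be integers. There are a finite probability space $(\Omega,P)$, a set $\mathcal K$ of some size $N$, disjoint sets $I_1,\dots,I_m$, maps $b_j:\mathcal K\to I_j$, and an orthonormal system $(\psi_b)_{b\in\bigcup_jI_j}$ in $L_2(P)$ such that:

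(a) Every element of $I_j$ has exactly $n_j$ preimages under $b_j$, so $N_j:=|I_j|=N/n_j$. If $k\ne k'$, then $b_j(k)=b_j(k')$ for at most one $j$.

(b) $\sum_{b\in I_j}\psi_b^2\le mN_j$ pointwise.

(c) For all $k\in\mathcal K$ and $y_1,\dots,y_m\in X$,

$$\mathbb E_P\Big\|\sum_j\psi_{b_j(k)}y_j\Big\|^2=\sum_{\alpha=1}^p\Big\|\sum_jw_j(\alpha)y_j\Big\|^2 .$$

*Proof.* Let $n=1+\sum_j(n_j-1)$. Let $\mathcal K$ be the set of words of length $n$ containing one blank and exactly $n_j-1$ copies of each letter $j$. Let $b_j(k)$ be the word obtained by writing $j$ in the blank of $k$, and put $I_j=b_j(\mathcal K)$. The sets $I_j$ have different letter counts, so they are disjoint.

The preimages of a word in $I_j$ are obtained by erasing one of its $n_j$ letters $j$. If $b_j(k)=b_j(k')$ with $k\ne k'$, the two blanks are in different positions, and $j$ is the letter of $k$ at the blank of $k'$. This proves (a).

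For $\omega\in\{1,\dots,p\}^n$, let $W_b(\omega)=\prod_{t=1}^nw_{b_t}(\omega_t)$, where $b_t$ is the $t$th letter of the word $b$. These functions are orthonormal for counting measure. Hence

$$P(\omega)=\frac1m\sum_{j}\frac1{N_j}\sum_{b\in I_j}W_b(\omega)^2$$

is a probability distribution. Let $\Omega$ be its support and put $\psi_b=W_b/\sqrt P$. Every $W_b$ vanishes outside $\Omega$, so the $\psi_b$ are orthonormal in $L_2(P)$. Property (b) follows from the definition of $P$.

If $k$ has its blank at position $t_0$, the left side of (c) equals

$$\sum_\omega\prod_{t\ne t_0}w_{k_t}(\omega_t)^2\,\Big\|\sum_jw_j(\omega_{t_0})y_j\Big\|^2 .$$

Summing over the coordinates $t\neq t_0$ gives (c). ∎

### 2) An extremal vector-valued class

**Lemma 4.** Let $0<c<d_X$. There exist:

- a finite probability space $(\Omega,P)$ and maps $v_1,\dots,v_H$ from $\Omega$ to the unit ball of $X$;
- a finite nonempty set $F$ of tuples $f=(f_1,\dots,f_H)$ of real functions on $\Omega$;
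- a finite symmetric set $\Lambda\subset X$ containing $0$ and all values of the maps $U_f=\sum_kf_kv_k$;
- an odd function $\varphi:\Lambda\to\mathbb R$ with Lipschitz constant less than $1$;

such that, with $F_k=\{f_k:f\in F\}$,

$$\mathfrak G(\{\varphi\circ U_f:f\in F\})>c\sum_{k=1}^H\mathfrak G(F_k).$$

*Proof.* **Step 1: parameters.** Fix $c'\in(c,d_X)$ and apply Fact 2 with $c'$. Put $y_j=\sum_\alpha w_j(\alpha)z_\alpha$, so that $z_\alpha=\sum_jw_j(\alpha)y_j$. Discard the indices with $y_j=0$ and rescale. This leaves orthonormal $w_1,\dots,w_m$ and vectors $y_j$ with norms $\eta_j>0$ satisfying

$$\sum_j\eta_j^2=1,\qquad\sum_\alpha\Big\|\sum_jw_j(\alpha)y_j\Big\|^2\le(c')^{-2}.\tag{2}$$

The number $m$ stays fixed from now on. Let $\varepsilon$ be the reciprocal of an integer larger than $6m^3$. Choose integers $n_j\ge\varepsilon^{-2}$ successively so that

$$\frac2\varepsilon\sum_{i<j}\eta_i\sqrt{n_i}\le\varepsilon^2\eta_j\sqrt{n_j}.\tag{3}$$

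Apply Lemma 3, and put $\lambda_j=n_j\sqrt{N_j}=\sqrt{Nn_j}$.

**Step 2: the Lipschitz function.** Let $\Gamma=\varepsilon\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$, and define

$$\Lambda=\Big\{\sum_j\lambda_jt_jy_j:t\in\Gamma^m\Big\},\qquad\varphi_0\Big(\sum_j\lambda_jt_jy_j\Big)=\sum_j\lambda_jt_j\eta_j .$$

For $t\ne t'$, let $j$ be the largest index at which they differ, and put $\Delta=\lambda_j\eta_j|t_j-t_j'|\ge\varepsilon\lambda_j\eta_j$. By (3),

$$\sum_{i<j}\lambda_i\eta_i|t_i-t_i'|\le\varepsilon\Delta .$$

The two points of $\Lambda$ are therefore at distance at least $(1-\varepsilon)\Delta$, and their values differ by at most $(1+\varepsilon)\Delta$. Hence $\varphi_0$ is well defined and odd. The function $\varphi=(1-2\varepsilon)\varphi_0$ has Lipschitz constant at most $(1-2\varepsilon)(1+\varepsilon)/(1-\varepsilon)<1$.

**Step 3: the class.** Put $V_k=\sum_j\psi_{b_j(k)}y_j$ for $k\in\mathcal K$. For $x\in\{\pm1\}^{\mathcal K}$ and $b\in I_j$, let $\bar x_b$ be the average of $x_k$ over $k\in b_j^{-1}(b)$. Then

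$$\sum_kx_kV_k=\sum_jZ_jy_j,\qquad Z_j=n_j\sum_{b\in I_j}\bar x_b\psi_b .$$

Write $[y]$ for the point of $\Gamma$ between $0$ and $y$ that is closest to $y$. For an array $q=(q_b)$ with entries in $\varepsilon\mathbb Z\cap[-1,1]$, define

$$Y_j=N_j^{-1/2}\sum_{b\in I_j}q_b\psi_b,\qquad E_j=\lambda_j[Y_j]-Z_j .$$

Call the pair $(x,q)$ *good* if, for every $j$,

$$\sum_{b\in I_j}(q_b-\bar x_b)^2\le\varepsilon N_j\qquad\text{and}\qquad\|[Y_j]-Y_j\|_{L_2(P)}^2\le\varepsilon .$$

The set of good pairs is invariant under negation. Step 5 shows that it is nonempty.

Each good pair defines a tuple in $F$ with $H=N+m$ entries:

- for $k\in\mathcal K$, the function $x_k\|V_k\|$, with vector $V_k/\|V_k\|$ (zero where $V_k=0$);
- for $j\le m$, the function $\eta_jE_j$, with vector $y_j/\eta_j$.

Thus $U_f=\sum_j\lambda_j[Y_j]y_j$ takes values in $\Lambda$, and

$$\varphi_0\circ U_f=\sum_j\eta_jZ_j+\sum_j\eta_jE_j .\tag{4}$$

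All classes below are indexed by good pairs.

**Step 4: the coordinate complexities.** By (2) and Lemma 3(c), each of the first $N$ coordinates has Gaussian complexity

$$\sqrt{2/\pi}\,\big(\mathbb E_P\|V_k\|^2\big)^{1/2}\le\sqrt{2/\pi}\,/c'.$$

For the remaining coordinates, write

$$E_j=n_j\sum_{b\in I_j}(q_b-\bar x_b)\psi_b+\lambda_j([Y_j]-Y_j).$$

Both terms have $L_2(P)$ norm at most $\lambda_j\sqrt\varepsilon$. The first lies in a fixed space of dimension $N_j$. The second ranges over at most $(3/\varepsilon)^{N_j}$ functions. Since $\lambda_j\sqrt{N_j}=N$, (G2) gives

$$\mathfrak G(\{E_j\})\le N\beta,\qquad\beta=\sqrt\varepsilon+\sqrt{2\varepsilon\ln(3/\varepsilon)} .\tag{5}$$

Consequently,

$$\sum_{k=1}^H\mathfrak G(F_k)\le N\Big(\frac{\sqrt{2/\pi}}{c'}+m\beta\Big).\tag{6}$$

**Step 5: the loss complexity.** The variables $g_b=G(\psi_b)$ are independent standard normals. Each $\zeta_k=\sum_j\eta_jg_{b_j(k)}$ is standard normal, and

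$$G\Big(\sum_j\eta_jZ_j\Big)=\sum_kx_k\zeta_k .$$

We show that the maximizer $x_k=\operatorname{sign}\zeta_k$ belongs to a good pair with high probability.

Fix $b\in I_j$ and condition on $g_b$. By Lemma 3(a), the $n_j$ signs $x_k$ with $b_j(k)=b$ depend on disjoint sets of the remaining Gaussians. They are therefore conditionally independent, with common mean $\mu_j(g_b)$, where

$$\mu_j(y)=\mathbb E\operatorname{sign}\big(\eta_jy+\sqrt{1-\eta_j^2}\,g\big)$$

for a standard normal $g$. The function $\mu_j$ is odd. Set $q_b=[\mu_j(g_b)]$. Then

$$\mathbb E(q_b-\bar x_b)^2\le n_j^{-1}+\varepsilon^2\le2\varepsilon^2 .$$

The $q_b$ are independent, symmetric and bounded by $1$. Lemma 3(b) thus gives $\mathbb E\,Y_j(\omega)^4\le3m^2$ for every $\omega$. Since $([y]-y)^2\le\varepsilon^2(1+y^4)$ for all real $y$,

$$\mathbb E\|[Y_j]-Y_j\|_{L_2(P)}^2\le4m^2\varepsilon^2 .$$

By Markov's inequality, $(x,q)$ fails to be good with probability at most $m(2\varepsilon+4m^2\varepsilon)\le6m^3\varepsilon<1$.

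The maximum of $\sum_kx_k\zeta_k$ over all good pairs is nonnegative by symmetry. It equals $\sum_k|\zeta_k|$ whenever the pair just constructed is good. By Cauchy–Schwarz, its expectation is at least $N(\sqrt{2/\pi}-\sqrt{6m^3\varepsilon})$. Together with (4) and (5), this yields

$$\mathfrak G(\{\varphi\circ U_f\})\ge(1-2\varepsilon)N\Big(\sqrt{2/\pi}-\sqrt{6m^3\varepsilon}-m\beta\Big).\tag{7}$$

As $\varepsilon\to0$, the ratio of the right sides of (7) and (6) tends to $c'>c$. ∎

### 3) Realization as an IRL instance

Take the objects of Lemma 4. Write $\mathfrak g_0=\mathfrak G(\{\varphi\circ U_f\})$ and $\Sigma=\sum_k\mathfrak G(F_k)$, so that $\mathfrak g_0>c\Sigma$.

**Loss.** Let $\nu=1+\max_{z\in\Lambda}\|z\|$, so that $|\varphi|\le\nu-1$. Fix a unit vector $v_0$. Choose $\delta_0\in(0,1]$ such that $|\varphi(z)-\varphi(z')|\le\|z-z'\|-2\delta_0$ for all distinct $z,z'\in\Lambda$. Define

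$$l(u)=\min\Big\{\|u\|,\ \min_{z\in\Lambda}\big[\nu+\varphi(z)+(\|u-3\nu v_0-z\|-\delta_0)_+\big]\Big\}.$$

This loss is $1$-Lipschitz, vanishes at $0$, and is positive elsewhere. For $z\in\Lambda$,

$$\|u-3\nu v_0-z\|\le\delta_0\quad\Longrightarrow\quad l(u)=\nu+\varphi(z).\tag{8}$$

Indeed, such a $u$ has $\|u\|\ge2\nu$. The term indexed by $z'\ne z$ is at least $\nu+\varphi(z')+\|z-z'\|-2\delta_0\ge\nu+\varphi(z)$.

**Dynamics.** Let $h$ and $Q$ be positive integers, chosen below. The initial state is $(\omega,\xi,i)\in\Omega\times\{\pm1\}\times\{1,\dots,Q\}$. Its coordinates are independent, with $\omega\sim P$ and with $\xi,i$ uniform. We again denote this law by $P$. The state consists of this triple and a clock, and each transition only advances the clock.

**Policy.** The actions are $a=\pm1$. Put $t_k=2+kh$ for $0\le k\le H$, and let $T=t_H$. Define

$$\pi(a;s,\theta)\propto\begin{cases}\exp(-a\,\theta^\top\theta)&\text{at time }1,\\ \exp(a\,\theta^\top v_k(\omega))&\text{at time }t_k,\\ 1&\text{otherwise,}\end{cases}$$

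where $v_0(\omega)=v_0$. The true reward pays $a_1$ at time $1$ and nothing else. Its expectation $-\tanh(\theta^\top\theta)$ is uniquely maximized at $\theta=0$, which is the expert's parameter. The expert's actions are independent uniform signs. Its score is $a_{t_k}v_k(\omega)$ at time $t_k$ and zero at all other times.

**Reward class.** Each $(f^1,\dots,f^Q)\in F^Q$ defines a reward. It equals $3\nu a$ at time $t_0$, equals $a\,\xi f_k^i(\omega)$ at time $t_k$ for $k\ge1$, and is zero otherwise. These rewards have a bound $B$ independent of $h$ and $Q$.

Since $a^2=1$, separating the undiscounted terms gives

$$\big\|\nabla\hat J_\tau(r)-3\nu v_0-\xi U_{f^i}(\omega)\big\|\le\frac{(H+1)B\gamma^h}{1-\gamma^h}.$$

Choose $h$ so that this is at most $\delta_0$ and $\mathfrak g_0>c\Sigma/(1-\gamma^h)$. By (8) and the oddness of $\varphi$,

$$l_r(\tau)=\nu+\xi\,\varphi(U_{f^i}(\omega)).$$

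This proves (i), with $\epsilon_P(r)=\nu$.

Each of the $Q$ blocks has mass $1/Q$ and its own choice of $f^i$. Hence $\mathfrak G(\mathcal L)=\sqrt Q\,\mathfrak g_0$. In the stepwise complexities, the action signs are absorbed by the Rademacher signs. By (G3), $\sqrt M\,\hat{\mathfrak R}_{\mathcal T_{t_k}}(\mathcal F)\to\sqrt Q\,\mathfrak G(F_k)$ for $k\ge1$, and all other stepwise complexities vanish. The maximal score norms are eventually constant and at most $1$. So the limit $\rho$ exists, with $\rho\le\sqrt Q\,\Sigma/(1-\gamma^h)$, and

$$\mathfrak G(\mathcal L)-c\rho\ge\sqrt Q\Big(\mathfrak g_0-\frac{c\Sigma}{1-\gamma^h}\Big).$$

Since $\bar B$ does not depend on $Q$, a large $Q$ gives (ii). ∎

## Appendix C. Proof of Theorem 1

Lemma 1 gives $\kappa(X)\le K_Gd_X$. Lemma 2 and (G3) give $\kappa_\infty(X)\ge d_X$. It remains to show that $\kappa_\infty(X)\le d_X$.

Let $P$ be the trajectory law of a finite instance, restricted to its support. Let $\mathbf g_\tau$ be independent standard Gaussian vectors for the inner product in Definition 1. Applying (G1) in the first and last steps,

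$$\begin{aligned}
\mathfrak G(\mathcal L)&\le L\,\mathbb E\sup_r\sum_\tau\sqrt{P(\tau)}\,\langle\mathbf g_\tau,\nabla\hat J_\tau(r)\rangle\\
&\le L\sum_k\mathfrak G\big(\{|\bar u_k|\,r(s_k,a_k):r\in\mathcal F\}\big)\\
&\le Ld_X\sum_k\max_\tau\|\bar u_k\|\;\mathfrak G\big(\{r(s_k,a_k):r\in\mathcal F\}\big).
\end{aligned}$$

By the triangle inequality and (G3), the last expression is at most $d_X\lim_M\sqrt MR_{\mathcal T}(\mathcal F)$. ∎

## Appendix D. Proof of Theorem 2

(i) By [15, Theorem 3.3], a class $\mathcal H$ with values in $[0,\bar B]$ satisfies, with probability at least $1-\delta'$,

$$\mathbb Ef\le\frac1M\sum_if(z_i)+2\hat{\mathfrak R}(\mathcal H)+3\bar B\sqrt{\frac{\ln(2/\delta')}{2M}}\qquad\text{for all }f\in\mathcal H.$$

Apply this to each loss class $\mathcal L_j$ and to $\bar B-\mathcal L_j$, with $\delta'=\delta/(2C)$. By Lemma 1, with probability at least $1-\delta$,

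$$|\epsilon_{\mathcal D}(r)-\hat\epsilon_{\mathcal T}(r)|\le2K_Gd_XR_{\mathcal T}(\mathcal F_j)+3\bar B\sqrt{\frac{\ln(4C/\delta)}{2M}}$$

for all $j$ and all $r\in\mathcal F_j$. Use this bound for $\hat r$, then the minimality of $\hat r$, and then the bound for an arbitrary competitor.

(ii) Apply Lemma 2 with $A+24/\sqrt\delta$ in place of $A$. Writing $\mathfrak g=\mathfrak G(\mathcal L)$ and $\Delta=2\bar B/\sqrt\delta$, we have

$$\mathfrak g-12\Delta>c\rho+A\bar B.\tag{9}$$

Let $\nu$ be the common value of $\epsilon_P(r)$. The functions $\tilde l_r=l_r-\nu$ are centered under $P$ and bounded by $\bar B$. The variable $S=\max_rG(\tilde l_r)$ has mean $\mathfrak g$. By (G2) and Chebyshev's inequality,

$$\Pr(|S-\mathfrak g|\ge\Delta)\le\delta/4.\tag{10}$$

For a distribution $\mu$ on initial states, put $\Psi(\mu)=\sqrt M\max_r(-\mathbb E_\mu\tilde l_r)$. Let $\hat P$ be the empirical distribution of the initial states.

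Under $\mathcal D=P$, the generalization gap equals $\Psi(\hat P)/\sqrt M$. The central limit theorem gives $\Psi(\hat P)\to S$ in distribution, while $\sqrt MR_{\mathcal T}(\mathcal F)\to\rho$ in probability. Now (9) and (10) prove (ii).

(iii) Use the same instance, and draw $\mathcal D$ from the Dirichlet distribution with parameters $(MP(s))_s$. The actions carry no information about $\mathcal D$. The posterior is therefore Dirichlet with parameters $2M\bar P$, where $\bar P=(P+\hat P)/2$.

Represent the prior by normalized gamma variables. The central limit theorem then shows that $\sqrt M(\mathcal D-P)$ converges to a centered Gaussian vector with covariance $\operatorname{diag}(P)-PP^\top$. Conditionally on $\mathcal D$, the vector $\sqrt M(\hat P-\mathcal D)$ has the same limit law, so the two limits are independent. It follows that, in distribution,

$$\Psi(\mathcal D)\to S,\qquad\Psi(\bar P)\to S/\sqrt2 .$$

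Also $\sqrt MR_{\mathcal T}(\mathcal F)\to\rho$ in probability. None of these statements involves the algorithm.

For any algorithm,

$$\sqrt M\big(\epsilon_{\mathcal D}(\hat r)-\min_r\epsilon_{\mathcal D}(r)\big)\ge\Psi(\mathcal D)-\Psi(\bar P)+\sqrt M\big(\mathbb E_{\mathcal D}\tilde l_{\hat r}-\mathbb E_{\bar P}\tilde l_{\hat r}\big).$$

Given the data and $\hat r$, the last term has mean zero and variance at most $M\bar B^2/(2M+1)$. It is below $-\Delta$ with probability at most $\delta/4$. By (10), with probability at least $1-3\delta/4-o(1)$ the right side is at least

$$\mathfrak g-\Delta-\frac{\mathfrak g+\Delta}{\sqrt2}-\Delta\ge\Big(1-\frac1{\sqrt2}\Big)(\mathfrak g-12\Delta).$$

The $o(1)$ term is uniform over algorithms. By (9), for large $M$ the event in (iii) has probability at least $1-\delta$ when averaged over the prior. Some $\mathcal D$ therefore attains this probability. ∎

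## Appendix E. Proof of Theorem 3

We adapt Feldman's use of a maximum over codewords [10]. Let $n=\lfloor d/20\rfloor$, and give $\Omega=\mathbb F_2^{2n}$ the uniform distribution. There are characters $\chi_1,\dots,\chi_d$ of $\Omega$ with

$$\Big|\sum_k\chi_k(z)\Big|\le d/2\qquad\text{for all }z\ne0.$$

Indeed, by Hoeffding's inequality, independent uniform characters fail with probability at most $2\cdot4^ne^{-d/8}<1$. Write $\chi(z)=(\chi_k(z))_{k\le d}$.

For $z=(z',z'')\in\mathbb F_2^n\times\mathbb F_2^n$, let $\beta(z)=(-1)^{z'\cdot z''}$. The translates of $\beta$ are orthonormal, because the product of two distinct translates is a nontrivial character up to sign. Define

$$\|u\|=\max\Big\{\tfrac12\|u\|_1,\ \max_{z:\beta(z)=1}|\chi(z)^\top u|\Big\}.$$

The coordinate vectors $\mathbf e_k$ have norm $1$, and $\|\chi(z)\|=\frac d4(3+\beta(z))$.

Use the dynamics and policy of Appendix B with initial state $z\in\Omega$, active times $t_k=2+(k-1)h$ for $1\le k\le d$, and vectors $v_k(z)=\chi_k(z)\mathbf e_k$. The horizon is $t_d\le hd+1$. Let the feature $\phi_k$ equal $a$ at time $t_k$ and zero otherwise.

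For the weight vector $\alpha=\chi(x)$ with $x\in\Omega$, the gradient estimate is within $d\gamma^h/(1-\gamma^h)\le d/12$ of $\chi(z+x)$. Under the trajectory law, the losses of distinct $x$ are therefore at $L_2$ distance at least

$$\frac{\sqrt2\,d}4-\frac d6\ge\frac d6 .$$

The Gaussian process $x\mapsto\frac d{12\sqrt{2n}}\sum_{i\le2n}(-1)^{x_i}g_i$ has $L_2$ increments at most $d/6$. Hence (G1) gives

$$\mathfrak G(\mathcal L)\ge\frac d{12}\sqrt{2n}\,\sqrt{2/\pi}.$$

At each active time, $\sqrt M\,\hat{\mathfrak R}_{\mathcal T_{t_k}}(\mathcal F)\to\sqrt{2/\pi}$, and the other stepwise complexities vanish. Thus

$$0<\lim_M\sqrt MR_{\mathcal T}(\mathcal F)\le\frac{13}{12}\,d\sqrt{2/\pi}.$$

Dividing the two estimates gives the ratio $\sqrt{2n}/13$. ∎
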